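# Online-to-Batch Conversion with Cuts and the Price of Noise in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function over a $d$-dimensional domain of diameter $D$, using stochastic gradients of variance $\sigma^2$. Dimension-free guarantees for this problem are *additive*: reaching accuracy $\varepsilon$ costs the noiseless query complexity plus the statistical term $N=\sigma^2D^2/\varepsilon^2$. Without noise, cutting-plane methods need only $\widetilde O(d)$ queries, with no smoothness assumption. It has therefore been asked whether $\widetilde O(N+d)$ queries always suffice, and the best known bound of this kind is $\widetilde O(dN+d)$. We prove three results. *(i)* The answer is negative. Every randomized algorithm needs $\Omega(N+dN^{1/7}/\log d)$ queries, even for additive Gaussian noise with known covariance. *(ii)* A new online-to-batch conversion, which mixes linear losses with occasional soft cuts, needs only $O(N)+\widetilde O(d\sqrt N+d)$ queries. If the noise has variance at most $\rho^2$ in each direction, then $\sqrt N$ improves to $\rho D/\varepsilon$. *(iii)* When the noise is not concentrated in too few directions, this conversion is optimal up to logarithmic factors among methods that tolerate slightly inexact subgradients.

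## 1 Introduction

Stochastic convex optimization is the basic model for learning from noisy gradients. We consider the problem
$$
\min_{\mathbf x\in\mathcal X} f(\mathbf x), \tag{1}
$$
where $f$ is convex, $\mathcal X\subseteq\mathbb R^d$ has diameter at most $D$, and each query returns an unbiased subgradient estimate of variance at most $\sigma^2$. We count the queries needed to find a point with suboptimality gap at most $\varepsilon$. Even linear objectives require order $N\triangleq\sigma^2D^2/\varepsilon^2$ queries (Nemirovski and Yudin, 1983).

### 1.1 Additive Convergence Guarantees

Lan (2012) showed that $O(N+\sqrt{LD^2/\varepsilon})$ queries suffice for $L$-smooth objectives, and that $O(N+G^2D^2/\varepsilon^2)$ suffice for $G$-Lipschitz ones. In each case the second term is the optimal dimension-free complexity with exact gradients, and noise only adds $N$ to it.

Online-to-batch (O2B) conversion has become a standard route to such guarantees (Cesa-Bianchi et al., 2004; Cutkosky, 2019). It yields *universal* methods, which attain both bounds without being told which case holds (Kavis et al., 2019). The optimistic conversion of Yan, Zhao and Zhou (2025), which is our starting point, does so with one query per iteration, up to logarithmic factors and for bounded noise. The same additive form holds under Hölder smoothness (Rodomanov et al., 2024; Zhao et al., 2025) and for parameter-free methods (Kreisler et al., 2024; Ji and Lan, 2026).

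### 1.2 Cutting-Plane Methods under Noise

All these bounds grow polynomially with a smoothness or Lipschitz constant. With exact gradients, that dependence is unnecessary: cutting-plane methods use $O(d\log(GD/\varepsilon))$ queries on any convex objective (Levin, 1965; Newman, 1965).

Their stochastic versions estimate each cut from a large batch (Feldman et al., 2017; Gladin et al., 2022; Sidford and Zhang, 2023), so the two costs multiply. To our knowledge, the strongest results are those of Marsden, O'Carroll, Sidford and Zhang (2025). They obtain $\widetilde O(d\rho^2D^2/\varepsilon^2+d)$ queries when the noise is at most $\rho$ in each direction with high probability, and $\widetilde O(dN+d)$ under a variance bound alone. They leave open whether the additive form extends to this regime:

> *Do $\widetilde O(N+d)$ stochastic gradient queries suffice for every Lipschitz convex objective?*

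### 1.3 Our Contributions

We show that the complexity is neither the sum nor the product of $N$ and $d$. Let $\rho^2\le\sigma^2$ bound the variance of the noise in any single direction, and put $\omega\triangleq\rho D/\varepsilon$. Under a variance bound alone, $\rho=\sigma$ and $\omega=\sqrt N$. Table 1 compares the bounds.

**Table 1.** Query complexity without polynomial dependence on smoothness or Lipschitz constants. Logarithmic factors are omitted.

| | Variance bound only | Directional bound $\rho$ |
|---|---|---|
| Upper bound (Marsden et al., 2025) | $d+dN$ | $d+d\omega^2$ |
| **Upper bound (Theorem 2)** | $N+d+dN^{1/2}$ | $N+d+d\omega$ |
| **Lower bound (Theorem 3)** | $N+d+dN^{1/7}$ | $N+d+d\min\{\omega^{1/2},N^{1/7}\}$ |
| **Lower bound, inexact subgradients (Theorem 3)** | $N+d+dN^{1/4}$ | $N+d+d\min\{\omega,N^{1/4}\}$ |

Our contributions are the following.

- **Additivity fails.** At $N=d$, the statistical and noiseless complexities are both $\widetilde O(d)$, yet $\widetilde\Omega(d^{8/7})$ queries are necessary. This answers the question above.
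- **A polynomially faster method.** Our conversion reduces the factor that multiplies $d$ from $\omega^2$ to $\omega$. It needs only second moments of the noise, and its statistical term has no logarithmic factor.
- **Optimality for inexact subgradients.** The upper bound also holds when the oracle's mean is only an $(\varepsilon/100)$-subgradient. For such oracles it is tight up to logarithms whenever $\sigma^2/\rho^2\ge\min\{\omega^2,d^{2/3}\}$.

For exact subgradients we do not determine the optimal exponent: under a variance bound alone, it lies between $1/7$ and $1/2$. We count oracle queries only and do not optimize constants.

**Organization.** Section 2 gives the setting and background. Section 3 presents the conversion and the lower bounds. Section 4 relates them to existing conversions, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminary

This section fixes the oracle model and recalls the two tools behind our algorithm.

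### 2.1 Notations and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for Euclidean distance, and $[k]=\{1,\dots,k\}$. The symbols $O$, $\Omega$ and $\lesssim$ hide absolute constants, and a tilde also hides logarithmic factors.

**Assumption 1 (Domain and range).** The set $\mathcal X$ is compact and convex, with nonempty interior and diameter at most $D$. The objective $f$ is convex, has a minimizer $\mathbf x^\star\in\mathcal X$, and satisfies $f-f(\mathbf x^\star)\le B$ on $\mathcal X$, where $B\ge2\varepsilon$.

For a $G$-Lipschitz objective, the range of $f$ is at most $GD$.

**Assumption 2 (Stochastic oracle).** A query at $\mathbf x$ returns a fresh sample $\nabla f(\mathbf x)+\boldsymbol\xi$ from a distribution that depends only on $\mathbf x$, where
$$
\mathbb E\boldsymbol\xi=\mathbf 0,\qquad \mathbb E\|\boldsymbol\xi\|^2\le\sigma^2,\qquad \mathbb E\langle\boldsymbol\xi,\mathbf v\rangle^2\le\rho^2\|\mathbf v\|^2\quad\text{for all }\mathbf v .
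$$
The mean $\nabla f(\mathbf x)$ is a $\delta$-subgradient, that is, $f(\mathbf u)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf u-\mathbf x\rangle-\delta$ for all $\mathbf u\in\mathcal X$.

The standard model is $\delta=0$ and $\rho=\sigma$. Decreasing $\rho$ or $\sigma$ if necessary, we assume $\rho\le\sigma\le\rho\sqrt d$.

An algorithm *solves the problem with $T$ queries* if, on every instance, it makes at most $T$ queries and returns a point of gap at most $\varepsilon$ with probability at least $2/3$. It may be randomized, and it knows $\mathcal X,B,\sigma,\rho,\delta$ and $\varepsilon$.

### 2.2 Online-to-Batch Conversion and Exponential Weights

The vanilla O2B conversion queries a gradient $\mathbf g_t$ at the decision $\mathbf x_t$ of an online learner. It sends the learner the linear loss $\langle\mathbf g_t,\cdot\rangle$, and finally averages the decisions.

Our learner is continuous exponential weights. Fix any $\mathbf x_0\in\mathcal X$. Given convex losses $\ell_1,\ell_2,\dots$, it maintains a density on $\mathcal X$ and plays its mean:
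$$
\pi_t(\mathbf u)\propto\exp\Big(-\frac\lambda2\|\mathbf u-\mathbf x_0\|^2-\sum_{i<t}\ell_i(\mathbf u)\Big),\qquad \mathbf x_t=\mathbb E_{\mathbf u\sim\pi_t}[\mathbf u]. \tag{2}
$$
With linear losses on $\mathbb R^d$, this rule is gradient descent (van der Hoeven et al., 2018). With $\lambda=0$ and losses that forbid half-spaces, it is the center-of-gravity method. We define the *width* of a vector at time $t$ as
$$
\|\mathbf v\|_t\triangleq\big(\operatorname{Var}_{\mathbf u\sim\pi_t}\langle\mathbf v,\mathbf u\rangle\big)^{1/2}.
$$

## 3 The Interaction between Noise and Dimension

Section 3.1 presents our conversion. Section 3.2 shows that an interaction term is unavoidable, and Section 3.3 identifies when the two bounds match.

### 3.1 Upper Bound by a Conversion with Cuts

We first give the intuition. The learner must gain about $d\log(B/\varepsilon)$ units of log-density near $\mathbf x^\star$. A gradient of width $w$ can be used in two ways.

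- As a linear loss, it gains about $\varepsilon^2/w^2$ per query. Its noise averages out over time.
- As a cut, it gains a constant. This takes about $\rho^2D^2/w^2$ samples, so that the error of the cut at $\mathbf x^\star$ is below $w$.

One unit of progress therefore costs $\min\{w^2/\varepsilon^2,\rho^2D^2/w^2\}\le\omega$ queries. The width is unknown, so Algorithm 1 uses a one-sample hint to decide whether a linear step is safe, and it makes cuts at random times.

> **Algorithm 1. Online-to-Batch Conversion with Cuts**
>
> **Input:** number of rounds $n$, batch size $m$, step size $\eta$, width threshold $w$, regularization $\lambda$.
>
> For $t=1,\dots,n$, obtain $\mathbf x_t$ from (2) and do one of the following.
>
> 1. With probability $1/m$, make a *cut*. Let $\mathbf h_t$ be the average of $m$ queries at $\mathbf x_t$. Set $\alpha_t=0$ and $\ell_t(\mathbf u)=\frac{36}{w}\max\{\langle\mathbf h_t,\mathbf u-\mathbf x_t\rangle,0\}$.
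> 2. Otherwise, make two queries $M_t$ and $\mathbf g_t$ at $\mathbf x_t$. Set $\alpha_t=\mathbf 1\{\|M_t\|_t\le w\}$ and $\ell_t(\mathbf u)=\eta\alpha_t\langle\mathbf g_t,\mathbf u-\mathbf x_t\rangle$.
>
> **Output:** $\bar{\mathbf x}=\frac1A\sum_t\alpha_t\mathbf x_t$, where $A=\sum_t\alpha_t$. If $A=0$, output $\mathbf x_0$.

Call round $t$ *steep* if $\|\nabla f(\mathbf x_t)\|_t\ge w/2$, and let $S$ be the number of steep rounds. The next inequality controls the optimization error and $S$ together. Its proof is in Appendix B.1.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\eta w\le1/4$, and $\lambda w^2\ge400\sigma^2$. For any $\gamma\in(0,1]$, put $\zeta=\delta+\gamma B$. Then Algorithm 1 satisfies*
$$
\mathbb E\Big[\eta\sum_{t=1}^n\alpha_t\big(f(\mathbf x_t)-f(\mathbf x^\star)\big)+\frac{S}{8m}\Big]
\le d\log\frac1\gamma+\frac{\lambda D^2}{2}+n\Big[\eta\zeta+9\eta^2w^2+\frac{36}{mw}\Big(\zeta+\frac{\rho D}{\sqrt m}\Big)\Big]. \tag{3}
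$$

No bound on the gradients appears in (3). A round uses at most three queries in expectation, so tuning the parameters gives our upper bound. Appendix B.2 contains the parameters and the proof.

**Theorem 2.** *Under Assumptions 1 and 2 with $\delta\le\varepsilon/100$, Algorithm 1, stopped at a fixed query budget, solves the problem with*
$$
O\Big(\frac{\sigma^2D^2}{\varepsilon^2}+\Big(1+\frac{\rho D}{\varepsilon}\Big)\,d\log\frac B\varepsilon\Big)
$$
*queries.*

For $\sigma=0$ this is the classical cutting-plane bound. For $N\ge d^2\log^2(B/\varepsilon)$ it is $O(N)$. In that regime the whole class of convex objectives is as easy as the class of linear ones, up to a constant factor.

**Remark 1 (Technical comparison).** Rodomanov and Nesterov (2023) combined subgradient and ellipsoid steps for exact oracles. That a cut needs to be accurate only in the direction of $\mathbf x^\star$ is the key observation of Marsden et al. (2025), who make each cut accurate to about $\varepsilon$ in that direction. Our cuts are accurate only to about $\varepsilon\sqrt{1+\omega}$, and the linear losses supply the remaining precision.

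### 3.2 Lower Bounds for Randomized Algorithms

We now show that the factor multiplying $d$ must grow polynomially with the noise level.

**Theorem 3.** *Let $\mathcal X$ be a Euclidean ball of diameter $D$, let $d\ge3$, and let $B\ge4d^2\varepsilon$. Suppose an algorithm, which may query anywhere in $\mathbb R^d$, solves the problem with $T$ queries.*

*(i) If $\delta=0$, then*
$$
T=\Omega\Big(N+\frac{d}{\log d}\big(1+\min\{\omega^{1/2},N^{1/7}\}\big)\Big).
$$

*(ii) If $\delta=\varepsilon/100$, then*
$$
T=\Omega\Big(N+\frac{d}{\log d}\big(1+\min\{\omega,N^{1/4}\}\big)\Big).
$$

*Both bounds hold for objectives with Lipschitz constant $O(d^2\varepsilon/D)$, and for Gaussian noise whose covariance is known and does not depend on the query.*

Taking $\rho=\sigma$ and $N=d$ in part (i) answers the question of Section 1.2.

**Corollary 1.** *In the standard model, no algorithm solves all $G$-Lipschitz convex problems with $(N+d)\cdot\operatorname{polylog}(d,N,GD/\varepsilon)$ queries. At $N=d$ and $GD/\varepsilon=O(d^2)$, every algorithm needs $\Omega(d^{8/7}/\log d)$ queries.*

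**The hard instance.** We describe the instance in normalized coordinates. Fix an even integer $k\ge4$ and an inexactness level $\delta_0\in\{0,1/400\}$, and set
$$
\tau=\delta_0+\frac1{2k}<\frac14,\qquad r=\frac\tau4,\qquad K=\Big\lceil\frac{100k^2}{\tau}\Big\rceil,\qquad \nu=\frac{4\sqrt k}{r}. \tag{4}
$$
Assume $K\le d/2$, and put $p=d-K$. Draw *secrets* $s_1,\dots,s_k$ independently and uniformly from $[K]$. Independently, draw $W\in\mathbb R^{p\times K}$ with i.i.d. $\mathcal N(0,\nu^2)$ entries, and denote its rows by $W_i$. Let $P=\{\mathbf a\in\mathbb R^K:\mathbf a\ge0,\ \|\mathbf a\|_1\le k\}$. For $(\mathbf a,\mathbf b)\in\mathbb R^K\times\mathbb R^p$, define
$$
F(\mathbf a,\mathbf b)=\max\Big\{\big(1+\tfrac1r\big)\operatorname{dist}(\mathbf a,P),\ \ \|\mathbf b-W\mathbf a\|_\infty,\ \ \max_{j\in[k]}c_j(\mathbf a)\Big\},\qquad c_j(\mathbf a)=1-a_{s_j}-\frac j{2k}. \tag{5}
$$
Thus $F$ is the maximum of one *distance piece*, $2p$ *tube pieces* $\pm(b_i-\langle W_i,\mathbf a\rangle)$, and $k$ *chain pieces* $c_j$.

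A query is *inner* if $\operatorname{dist}(\mathbf a,P)\le r$ and $\|\mathbf b-W\mathbf a\|_\infty\le2$. It *clears stage $j$* if $a_{s_j}\ge3r$. Let $j(\mathbf a)$ be the first stage it does not clear, with $j(\mathbf a)=k$ if it clears all of them.

The oracle compares the distance piece and the tube pieces. At an inner query it also includes $c_1,\dots,c_{j(\mathbf a)}$. It selects the largest of these, breaking ties in a fixed order. It returns a fixed subgradient of that piece, plus $\mathcal N(0,\nu^2I_K)$ noise in the $\mathbf a$-coordinates. Appendix C.1 checks that the mean is a $\delta_0$-subgradient of $F$.

Secrets are visible only inside the tube. Without noise, one answer reveals an entire row of $W$. With noise, the algorithm must locate the tube again whenever $\mathbf a$ moves in a new direction.

To formalize this, treat the output as query $T+1$ and maintain a subspace $V\subseteq\mathbb R^K$, initially $\{\mathbf 0\}$. An inner query with $\operatorname{dist}(\mathbf a,V)>r$ is called an *anchor*, and it replaces $V$ by $V+\operatorname{span}\{\mathbf a\}$. The next two lemmas say that many anchors are needed and that they are expensive. Probabilities include the draw of the instance.

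**Lemma 1.** *For any algorithm, the probability that the output satisfies $F\le1/4$ while fewer than $k/2$ anchors occur is at most $1/10$.*

**Lemma 2.** *If $T+1\le kd/(16\log_2(4d))$, the probability that at least $k/2$ anchors occur is at most $1/100$.*

Appendix C proves both lemmas and derives Theorem 3 by rescaling.

**Remark 2 (Origin of the construction).** Chains with decreasing offsets are due to Nemirovski (1994). Marsden, Sharan, Sidford and Valiant (2022) masked such a chain by a term of the form $\|A\mathbf x\|_\infty$, and counted robustly independent informative queries, to prove memory lower bounds. We adopt that structure, with noise taking the place of limited memory. Since an algorithm here can search the span of its anchors freely, we hide the chain among many nonnegative coordinates and show that a low-dimensional span exposes few of them.

### 3.3 Optimality for Inexact Subgradients

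The ratio $\sigma^2/\rho^2\in[1,d]$ measures the number of directions over which the noise can spread. When it is not too small, Theorems 2 and 3 match.

**Corollary 2.** *In the setting of Theorem 3 with $\delta=\varepsilon/100$, suppose $\sigma^2/\rho^2\ge\min\{\omega^2,d^{2/3}\}$. Up to factors $\log d$ and $\log(B/\varepsilon)$, the optimal query complexity has order*
$$
\frac{\sigma^2D^2}{\varepsilon^2}+\frac{d\rho D}{\varepsilon}+d .
$$

*Proof.* Note that $N=(\sigma^2/\rho^2)\,\omega^2$. If $\sigma^2/\rho^2\ge\omega^2$, then $\omega\le N^{1/4}$, and Theorem 3(ii) supplies the term $d\omega$. Otherwise $\omega^2>\sigma^2/\rho^2\ge d^{2/3}$, so $N\ge d\omega$, and the lower bound $\Omega(N)$ already covers that term. ∎

## 4 Discussions of Conversion-based Methods

This section places Algorithm 1 among existing conversions and explains what an improvement would require.

### 4.1 Comparison with Optimistic Methods

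An optimistic learner uses a hint for the coming gradient to shift its decision. In Algorithm 1 the hint $M_t$ instead decides whether the round counts. The analysis splits $\mathbf g_t=M_t+(\mathbf g_t-M_t)$. The hint is measured in the width $\|\cdot\|_t$, which the cuts keep small in most rounds. The prediction error is measured in the Euclidean norm, where it consists of noise only. This is why $\sigma$ enters Theorem 2 polynomially and $G$ does not.

### 4.2 Comparison with Accelerated Conversions

The vanilla conversion and Algorithm 1 use the subgradient inequality only against fixed comparators. Inexact subgradients therefore cost them only $O(\delta)$. By Theorem 3(ii), in the regime of Corollary 2 no method that tolerates $\delta=\varepsilon/100$ can improve on Theorem 2 by more than logarithmic factors.

The stabilized and optimistic conversions (Cutkosky, 2019; Yan et al., 2025) also apply the subgradient inequality between consecutive averaged iterates. This enables acceleration, and accelerated methods necessarily accumulate oracle errors (Devolder et al., 2014). The difference between $\omega$ and $\omega^{1/2}$ in Theorem 3 leaves room for a similar trade-off here. With exact subgradients, clearing a stage of (5) takes a move of order $1/k$. With inexact ones, it takes a move of constant size.

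## 5 Conclusion

In the cutting-plane regime, the cost of noise cannot simply be added to the noiseless complexity. We proved that an interaction between noise and dimension is necessary. We also gave an O2B conversion that reduces this interaction from $d\omega^2$ to $d\omega$, which is optimal for inexact subgradients under sufficiently spread noise.

Two questions remain. The first is the exact exponent in the standard model, which we place in $[1/7,1/2]$. The second is whether additivity also fails in nondual geometries, where methods that retain their cuts have recently been shown to beat mirror descent (Bullins et al., 2026).

## Appendix A. Useful Facts

We use three published facts.

**Fact 1** (Lovász and Vempala, 2007, Section 5). One-dimensional marginals of a log-concave density are log-concave. If $Y$ is a real log-concave random variable with mean $0$ and variance $1$, then its density is at most $1$, $\Pr(Y\ge0)\ge1/e$, and $\Pr(|Y|>y)\le e^{1-y}$ for all $y\ge0$.

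**Fact 2** (Brascamp and Lieb, 1976). A density proportional to $e^{-\lambda\|\mathbf u-\mathbf x_0\|^2/2}$ times a log-concave function has covariance at most $I/\lambda$.

**Fact 3** (Auerbach's lemma). Every $h$-dimensional normed space has a basis $\mathbf v^1,\dots,\mathbf v^h$ of unit vectors such that each coefficient of any vector in this basis is bounded in absolute value by the norm of that vector.

**Lemma 3.** *Let $\mathbf u\sim\pi_t$ as in (2), let $\mathbf v\in\mathbb R^d$, and put $Z=\langle\mathbf v,\mathbf u-\mathbf x_t\rangle$. Then:*

*(a) $\Pr(Z\ge\|\mathbf v\|_t/9)\ge1/4$.*

*(b) If $\|\mathbf v\|_t\le1/2$, then $\log\mathbb Ee^Z\le4\|\mathbf v\|_t^2$.*

*(c) $\|\mathbf v\|_t^2\le\|\mathbf v\|^2/\lambda$ and $\log\mathbb Ee^Z\le\|\mathbf v\|^2/(2\lambda)$.*

*Proof.* We may assume $\mathbf v\ne\mathbf 0$. Write $Z=\theta Y$ with $\theta=\|\mathbf v\|_t$, so that Fact 1 applies to $Y$.

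For (a), $\Pr(Y\ge1/9)\ge1/e-1/9\ge1/4$.

For (b), integrating the tail bound gives $\mathbb E|Y|^j\le e\cdot j!$. For $\theta\le1/2$, therefore,
$$
\mathbb Ee^{\theta Y}\le1+\frac{\theta^2}2+e\sum_{j\ge3}\theta^j\le1+4\theta^2 .
$$

The first claim of (c) is Fact 2. For the second, the function $y\mapsto\log\mathbb Ee^{yZ}$ and its derivative vanish at $0$. Its second derivative is the variance of $Z$ under an exponential tilt of $\pi_t$, which is at most $\|\mathbf v\|^2/\lambda$ by Fact 2. ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Theorem 1

Write $\Delta_t=f(\mathbf x_t)-f(\mathbf x^\star)$, and let $\mathbb E_t$ denote expectation given the history before round $t$. Define the mix loss
$$
\mu_t=-\log\mathbb E_{\mathbf u\sim\pi_t}e^{-\ell_t(\mathbf u)} .
$$

**The regret inequality.** Following Hazan et al. (2007), let $Q$ be uniform on $(1-\gamma)\mathbf x^\star+\gamma\mathcal X$. This set has volume $\gamma^d\operatorname{vol}(\mathcal X)$, and $\pi_1\ge e^{-\lambda D^2/2}/\operatorname{vol}(\mathcal X)$ on $\mathcal X$. The normalizing constants in (2) telescope, so
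$$
e^{-\sum_t\mu_t}=\mathbb E_{\pi_1}e^{-\sum_t\ell_t}\ge\gamma^de^{-\lambda D^2/2}\,\mathbb E_Qe^{-\sum_t\ell_t}.
$$
Jensen's inequality gives
$$
\sum_t\mu_t-\mathbb E_{\mathbf u\sim Q}\sum_t\ell_t(\mathbf u)\le d\log\frac1\gamma+\frac{\lambda D^2}2. \tag{6}
$$

**The loss of the comparator.** Fix $\mathbf u$ in the support of $Q$. Convexity gives $f(\mathbf u)\le f(\mathbf x^\star)+\gamma B$, so
$$
\langle\nabla f(\mathbf x_t),\mathbf u-\mathbf x_t\rangle\le\zeta-\Delta_t\le\zeta .
$$
In a cut, the error $\langle\mathbf h_t-\nabla f(\mathbf x_t),\mathbf u-\mathbf x_t\rangle$ has conditional second moment at most $\rho^2D^2/m$. In any other round, $\mathbf g_t$ is conditionally independent of $\alpha_t$. Hence
$$
\mathbb E_t\ell_t(\mathbf u)\le\eta\zeta-\eta\,\mathbb E_t[\alpha_t]\Delta_t+\frac{36}{mw}\Big(\zeta+\frac{\rho D}{\sqrt m}\Big). \tag{7}
$$

**The mix loss of a cut.** In a cut $\ell_t\ge0$, so $\mu_t\ge0$. Suppose the round is also steep. By Lemma 3(c) and Markov's inequality, the event $\|\mathbf h_t-\nabla f(\mathbf x_t)\|_t>w/4$ has probability at most $16\sigma^2/(\lambda w^2)\le1/4$. So $\|\mathbf h_t\|_t\ge w/4$ with probability at least $3/4$. In that case Lemma 3(a) shows that $\ell_t\ge1$ on a set of $\pi_t$-measure at least $1/4$, and
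$$
\mu_t\ge-\log\Big(\frac34+\frac1{4e}\Big)\ge\frac16 .
$$
Cuts thus contribute at least $\frac1m\cdot\frac34\cdot\frac16=\frac1{8m}$ to $\mathbb E_t\mu_t$ in a steep round.

**The mix loss of a linear step.** If the round is not a cut and $\alpha_t=0$, then $\mu_t=0$. If $\alpha_t=1$, then $\|2\eta M_t\|_t\le1/2$. The Cauchy–Schwarz inequality and Lemma 3(b),(c) give
$$
\begin{aligned}
-\mu_t&\le\tfrac12\log\mathbb E_{\pi_t}e^{-2\eta\langle M_t,\mathbf u-\mathbf x_t\rangle}+\tfrac12\log\mathbb E_{\pi_t}e^{-2\eta\langle\mathbf g_t-M_t,\mathbf u-\mathbf x_t\rangle}\\
&\le8\eta^2w^2+\frac{\eta^2}\lambda\|\mathbf g_t-M_t\|^2 .
\end{aligned}
$$
The last expression is nonnegative, and its conditional mean is at most $8\eta^2w^2+2\eta^2\sigma^2/\lambda\le9\eta^2w^2$. Combining the two kinds of rounds,
$$
\mathbb E_t\mu_t\ge\frac{\mathbf 1\{t\text{ is steep}\}}{8m}-9\eta^2w^2. \tag{8}
$$

These estimates also show that the negative part of $\mu_t$ and the positive part of $\ell_t(\mathbf u)$ are integrable. Taking expectations in (6) and inserting (7) and (8) proves (3). ∎

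### B.2 Proof of Theorem 2

Let $c=10^{-5}$ and choose
$$
\gamma=\frac{c\varepsilon}B,\qquad m=\Big\lceil\frac{1+\omega}{c^3}\Big\rceil,\qquad n=\Big\lceil\frac{400N}{c^2}+\frac{md}{c}\log\frac1\gamma\Big\rceil,
$$
$$
\eta=\frac1{m\varepsilon},\qquad w=\varepsilon\sqrt{cm},\qquad\lambda=\frac{cn}{mD^2}.
$$
Then $\eta w=\sqrt{c/m}\le1/4$ and $\lambda w^2=c^2n\varepsilon^2/D^2\ge400\sigma^2$, so Theorem 1 applies. Also $\zeta\le(0.01+c)\varepsilon\le\varepsilon$. Multiplying (3) by $m/n$ gives
$$
\frac{\mathbb E\sum_t\alpha_t\Delta_t}{n\varepsilon}+\frac{\mathbb ES}{8n}
\le c+\frac c2+(0.01+c)+9c+\frac{36}{\sqrt{cm}}+\frac{36\,\omega}{m\sqrt c}
\le0.01+49c\le0.011. \tag{9}
$$

In a round that is not steep, $\alpha_t=0$ requires either a cut or $\|M_t-\nabla f(\mathbf x_t)\|_t>w/2$. The latter has probability at most $4\sigma^2/(\lambda w^2)\le0.01$. By (9),
$$
\mathbb E[n-A]\le\mathbb ES+\frac nm+0.01n\le0.1n .
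$$
The expected number of queries is at most $3n$. Markov's inequality now gives
$$
\Pr\Big(A<\frac n2\Big)\le0.2,\qquad\Pr\Big(\sum_t\alpha_t\Delta_t>\frac{n\varepsilon}2\Big)\le0.022,\qquad\Pr(\text{more than }30n\text{ queries})\le0.1 .
$$
Stop the algorithm and return $\mathbf x_0$ if it would exceed $30n$ queries. With probability at least $0.678>2/3$, none of the three events occurs. In that case convexity gives
$$
f(\bar{\mathbf x})-f(\mathbf x^\star)\le\frac1A\sum_t\alpha_t\Delta_t\le\varepsilon .
$$
Since $B\ge2\varepsilon$, we have $30n=O\big(N+(1+\omega)d\log(B/\varepsilon)\big)$. ∎

## Appendix C. Proofs for Section 3.2

### C.1 Properties of the Hard Instance

**The oracle is valid.** A subgradient of a piece whose value is within $\delta_0$ of $F$ is a $\delta_0$-subgradient of $F$. It suffices to show that the selected piece has this property. Points of $P$ are nonnegative, so
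$$
c_l(\mathbf a)\le1+\operatorname{dist}(\mathbf a,P)-\frac l{2k}\qquad\text{for all }l\in[k]. \tag{10}
$$

Suppose the query is not inner. If $\operatorname{dist}(\mathbf a,P)>r$, the distance piece exceeds $1+\operatorname{dist}(\mathbf a,P)$. Otherwise some tube piece exceeds $2\ge1+r$. In both cases (10) shows that the selected piece attains $F$.

Suppose the query is inner and $j=j(\mathbf a)<k$. Then $a_{s_j}<3r=\tau-r$. For every $l>j$, (10) gives
$$
c_j(\mathbf a)>1-\tau+r-\frac j{2k}=1+r-\frac{j+1}{2k}-\delta_0\ge c_l(\mathbf a)-\delta_0 .
$$
So each omitted piece exceeds the selected one by at most $\delta_0$. If $j(\mathbf a)=k$, no piece is omitted.

**Minimizers.** Clearly $F\ge0$. Let $\mathbf a^\star$ be the indicator vector of the set $\{s_1,\dots,s_k\}$. Then $\mathbf a^\star\in P$, $\|\mathbf a^\star\|\le\sqrt k$, and $F(\mathbf a^\star,W\mathbf a^\star)=0$.

If $F(\mathbf a,\mathbf b)\le1/4$, then the point is inner. It also clears every stage, because $a_{s_j}\ge1-\frac12-\frac14\ge3r$ for all $j$.

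### C.2 Proof of Lemma 1

**A subspace exposes few coordinates.** For a subspace $V\subseteq\mathbb R^K$ of dimension $h$, define
$$
E(V)=\big\{s\in[K]:\text{ some }\mathbf a\text{ has }\operatorname{dist}(\mathbf a,V)\le r,\ \operatorname{dist}(\mathbf a,P)\le r,\ a_s\ge3r\big\}.
$$
Let $s\in E(V)$, and let $\mathbf v$ be the projection onto $V$ of a witness $\mathbf a$. Then $v_s\ge2r$. Since $\operatorname{dist}(\mathbf v,P)\le2r$, also $\|\mathbf v\|_1\le k+2r\sqrt K$. Expanding $\mathbf v$ in an Auerbach basis of $(V,\|\cdot\|_1)$ gives
$$
2r\le\big(k+2r\sqrt K\big)\sum_{i=1}^h|v^i_s| .
$$
Summing over $s\in E(V)$ yields $|E(V)|\le h(2k/\tau+\sqrt K)$. By (4), $k^2/\tau\le K/100$ and $\sqrt K\ge20k$. Therefore
$$
h\le\frac k2\quad\Longrightarrow\quad|E(V)|\le\frac K{100}+\frac K{40}\le\frac K{20}. \tag{11}
$$

**Deferred sampling of the secrets.** The answer to a query that is not inner does not depend on the secrets. At an inner query, first update $V$. Then examine stages $1,2,\dots,j(\mathbf a)$ in order, drawing each $s_j$ when stage $j$ is first examined. This produces the same distribution of runs. At the moment it is drawn, $s_j$ is uniform and independent of everything so far.

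Let $V_j$ be the subspace at that moment. Call $j$ *lucky* if $s_j$ is drawn, $\dim V_j\le k/2$, and $s_j\in E(V_j)$. By (11), each index is lucky with probability at most $1/20$. By Markov's inequality, at least $k/2$ indices are lucky with probability at most $1/10$.

**Counting anchors.** Suppose the output has $F\le1/4$ and fewer than $k/2$ anchors occur. By Appendix C.1, the output is inner and clears every stage, so all secrets are drawn. Let $V_{k+1}$ be the final subspace.

For $j<k$, the secret $s_{j+1}$ is drawn at an inner query that clears stage $j$ and lies within distance $r$ of $V_{j+1}$. Hence $s_j\in E(V_{j+1})$. For $j=k$, the output gives the same conclusion.

If $j$ is not lucky, then $s_j\notin E(V_j)$, so $V_{j+1}$ strictly contains $V_j$. Thus fewer than $k/2$ indices are not lucky, and more than $k/2$ are lucky. This has probability at most $1/10$. ∎

### C.3 Proof of Lemma 2

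**Representing the noise.** For $i\in[p]$ and $l\ge1$, let $Y_{i,l}=W_i+Z_{i,l}$, where the $Z_{i,l}$ are independent $\mathcal N(0,\nu^2I_K)$ vectors. The $l$-th time that one of the two pieces $\pm(b_i-\langle W_i,\mathbf a\rangle)$ is selected, let the oracle return $\pm(-Y_{i,l},\mathbf e_i)$. If query $t$ selects any other piece, let it use an independent noise vector $Z'_t$. Gaussian noise is symmetric, so this is the oracle of Section 3.2.

Condition on the algorithm's random seed, the secrets, all $Z_t'$, and all $Y_{i,l}$ with $l\le k-1$. Under this conditioning the blocks $\big(W_i,(Y_{i,l})_{l\ge k}\big)$ are independent across $i$. Each $W_i$ is Gaussian with covariance $(\nu^2/k)I_K$.

**Fixing a discrete transcript.** The *label* of a query records which piece was selected and whether the query was inner. There are $2(1+2p+k)\le4d$ labels. Fix a sequence $\Lambda$ of $T+1$ labels. Call row $i$ *heavy* if its two pieces together occur at least $k$ times in $\Lambda$, and *light* otherwise. There are at most $(T+1)/k\le d/16\le p/2$ heavy rows.

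Simulate the algorithm by answering each query with the piece that $\Lambda$ prescribes, whether or not the real oracle would select it. Define the anchors of the simulation using the flags in $\Lambda$. The simulated queries and anchors depend only on the conditioned variables and on the samples of the heavy rows. They are therefore independent of the light rows $W_i$. If the real run has label sequence $\Lambda$, it coincides with the simulation.

**The probability of hitting the tube.** Condition further on the samples of the heavy rows. Suppose the simulation has at least $k/2$ anchors, and let $(\mathbf a^1,\mathbf b^1),\dots,(\mathbf a^{k/2},\mathbf b^{k/2})$ be the first ones. For the real run to have label sequence $\Lambda$, these queries must be inner. In particular,
$$
|b^l_i-\langle W_i,\mathbf a^l\rangle|\le2\qquad\text{for every light row }i\text{ and every }l\le k/2. \tag{12}
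$$

Each $\mathbf a^l$ is at distance more than $r$ from the span of its predecessors. Given $\langle W_i,\mathbf a^1\rangle,\dots,\langle W_i,\mathbf a^{l-1}\rangle$, the variable $\langle W_i,\mathbf a^l\rangle$ is therefore Gaussian with standard deviation at least $r\nu/\sqrt k=4$. It lies in a given interval of length $4$ with probability at most $1/\sqrt{2\pi}<1/2$. There are at least $p/2$ independent light rows, so (12) has probability at most $2^{-kp/4}\le2^{-kd/8}$.

A union bound over $\Lambda$ shows that at least $k/2$ anchors occur with probability at most
$$
(4d)^{T+1}\,2^{-kd/8}\le2^{-kd/16}\le\frac1{100},
$$
where the last step uses $d\ge2K\ge200$ and $k\ge4$. ∎

### C.4 Proof of Theorem 3

Center $\mathcal X$ at the origin. We prove three lower bounds and then combine them.

**Step 1: the interaction term.** Let $\delta_0=\delta/(4\varepsilon)$, and let $k\ge4$ be even. Suppose the parameters in (4) satisfy
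$$
\frac{256k}\tau\le\omega,\qquad K\Big(\frac{256k}\tau\Big)^2\le N,\qquad K\le\frac d2. \tag{13}
$$
For $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb R^K\times\mathbb R^p$, define
$$
f(\mathbf x)=4\varepsilon\,F\Big(\frac{4\sqrt k}{D}\,\mathbf x',\ \frac{40\nu d\sqrt k}{D}\,\mathbf x''\Big),
$$
and rescale the oracle accordingly. Its mean is a $\delta$-subgradient of $f$. Its noise is Gaussian on the first $K$ coordinates, with standard deviation
$$
4\varepsilon\cdot\frac{4\sqrt k}{D}\cdot\nu=\frac{256k}{\tau}\cdot\frac\varepsilon D
$$
in each. By (13), Assumption 2 holds.

By Markov's inequality, the event $\|W\|_{\mathrm F}\le10\nu d$ has probability at least $0.99$. On this event the following hold.

- The point corresponding to $(\mathbf a^\star,W\mathbf a^\star)$ has $\|\mathbf x'\|\le D/4$ and $\|\mathbf x''\|\le D/4$. It lies in $\mathcal X$, so $\min_{\mathcal X}f=0$.
- On $\mathcal X$ we have $\|\mathbf a\|\le2\sqrt k$ and $\|\mathbf b\|\le20\nu d\sqrt k$. Hence $F\le40\nu d\sqrt k=640dk/\tau\le2dK\le d^2$, and $f\le4d^2\varepsilon\le B$.
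- By the same estimates, $f$ has Lipschitz constant $O(d^2\varepsilon/D)$.

On this event, then, the instance is admissible, and a point has gap at most $\varepsilon$ exactly when $F\le1/4$.

Suppose $T+1\le kd/(16\log_2(4d))$. By Lemmas 1 and 2, the output has $F\le1/4$ with probability at most $0.11$. Conditionally on the event above, this probability is at most $0.11/0.99<2/3$. Some admissible instance therefore defeats the algorithm. We conclude that (13) implies $T=\Omega(kd/\log d)$.

**Step 2: the two classical terms.** We include short proofs for completeness.

First, draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^d$, and let $f(\mathbf x)=2\varepsilon\|2\sqrt d\,\mathbf x/D-\boldsymbol\theta\|_\infty$, with no noise. The oracle needs only $2d$ possible answers, and a point of gap at most $\varepsilon$ determines $\boldsymbol\theta$. Hence $(2d)^T\ge\frac23\,2^d$, which gives $T=\Omega(d/\log d)$.

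Second, assume $\sigma>0$, let $h=\lfloor\sigma^2/\rho^2\rfloor\in[d]$, and draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^h$. Let $f(\mathbf x)=\beta\sum_{i\le h}\theta_ix_i$ with $\beta=20\varepsilon/(D\sqrt h)$, and add $\mathcal N(0,\rho^2I_h)$ noise on the first $h$ coordinates. On $\mathcal X$ the values of $f$ fill $[-10\varepsilon,10\varepsilon]$. The output $\hat{\mathbf x}\in\mathcal X$ of a successful algorithm therefore satisfies
$$
\mathbb E\Big[-\frac{f(\hat{\mathbf x})}{10\varepsilon}\Big]\ge\frac23\cdot0.9-\frac13>\frac14 .
$$
The posterior mean of $\theta_i$ is $\tanh(\beta U_i/\rho^2)$, where $U_i$ is the sum of the $T$ observations of coordinate $i$. Its second moment is at most $\chi+\chi^2$, where $\chi=T\beta^2/\rho^2$. By the Cauchy–Schwarz inequality, the expectation above is at most $\sqrt{\chi+\chi^2}$. Hence $\chi\ge1/20$, which gives $T=\Omega(N)$.

**Step 3: choosing $k$.** In case (i), put $k_\star=\min\{\omega^{1/2},N^{1/7}\}$. Here $\tau=1/(2k)$, so $k/\tau=2k^2$ and $K=200k^3$. In case (ii), put $k_\star=\min\{\omega,N^{1/4}\}$. Here $\tau\ge1/400$, so $k/\tau\lesssim k$ and $K\lesssim k^2$.

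In both cases, let $k$ be the largest even integer not exceeding $c_0k_\star$, for a sufficiently small absolute constant $c_0>0$. Whenever $k\ge4$, the first two conditions in (13) then hold and $k=\Omega(k_\star)$. There are three possibilities.

- If $k<4$, then $k_\star=O(1)$, and Step 2 gives $T=\Omega(dk_\star/\log d)$.
- If $k\ge4$ and $K\le d/2$, then Step 1 gives $T=\Omega(dk_\star/\log d)$.
- If $k\ge4$ and $K>d/2$, then $dk<2Kk\le N$ by the second condition in (13). Step 2 gives $T=\Omega(N)=\Omega(dk_\star)$.

Together with the two bounds of Step 2, this proves $T=\Omega\big(N+d(1+k_\star)/\log d\big)$. ∎
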